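\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{One-step lowest-score selection under general Gaussian dependence:\\
A Frobenius-norm threshold and limit laws for total correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As a model of one parallel unmasking step, Li (2026) selected the $K$ lowest of $N$ dependent chi-square scores and charged the selected block its Gaussian total correlation. For AR(1) scores and costs, the cost was shown to vanish when $K^2\log K=o(N)$ and not to vanish when $K\asymp\sqrt N$. We find the exact criterion for an arbitrary cost correlation matrix $R$: the cost vanishes in probability if and only if $(K/N)\|R-I\|_F\to0$. The score field need not be stationary or have decaying correlations. We require only that any four of its sites be uniformly nondegenerate, and four cannot be replaced by three. We then describe the cost at and above the threshold. For stationary square-summable cost kernels, the critical limit is an explicit Poisson series, and spectral bounds give a law of large numbers and a central limit theorem throughout $\sqrt N\ll K\ll N$. For long-memory kernels, under spectral lower bounds, the cost is asymptotic to $-\frac12\log\det(I+(K/N)(R-I))$, however slowly the score correlations decay.
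\end{abstract}

\section{Introduction}

This paper concerns one round of a score-ranked selection rule. Each of $N$ positions carries a random score, the $K$ lowest are kept, and the kept block is charged its total correlation under a Gaussian law. \citet{li} introduced this model with AR(1) correlations in both the scores and the cost. We allow general correlations and ask:
\begin{quote}
Exactly which budgets $K_N$ have negligible cost, and how does the cost behave once it is no longer negligible?
\end{quote}

The question comes from masked diffusion. A decoder that fills several positions independently, each from its correct marginal, makes a Kullback--Leibler error equal to their total correlation. For randomly chosen positions this error has been studied in general \citep{chen,wainwright} and computed exactly for Markov data \citep{baule}. In Li's model the positions are chosen by ranking dependent scores, which stand in for the decoder's uncertainty.

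Fix $m\ge1$. Let $\Gamma=\Gamma_N$ and $R=R_N$ be $N\times N$ correlation matrices, with $R$ positive definite and $R\ne I$. Let $Y_1,\dots,Y_N\in\mathbb R^m$ be jointly Gaussian and centered, with
\[
 \Cov(Y_i,Y_j)=\Gamma_{ij}I_m,\qquad V_i=\|Y_i\|^2,\qquad
 (\Sigma_N)_{ij}=\sqrt{V_iV_j}\,R_{ij}.
\]
The set $S_{N,K}$ consists of the indices of the $K$ smallest $V_i$. Write $R_S$ for the principal submatrix on $S$. Under $N(0,\Sigma_N)$, the coordinates in $S$ have total correlation
\[
 \TC(S)=-\tfrac12\log\det R_S .
\]
Li's model is the case $\Gamma_{ij}=\rho_{\rm V}^{|i-j|}$, $R_{ij}=\rho_{\rm X}^{|i-j|}$ with $0<|\rho_{\rm V}|,|\rho_{\rm X}|<1$. Throughout, $2\le K=K_N\le N$, and we use the notation of Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Quantities governing the selected block.}\label{tab}
\begin{tabular}{ll}
\toprule
Quantity & Role\\
\midrule
$q=K/N$ & selected fraction\\
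$A=R-I$, \ $a=\|A\|_F$ & off-diagonal part of $R$ and its Frobenius norm\\
$\TC_N=\TC(S_{N,K})$ & cost of the selected block\\
$\tau_N=qa$ & threshold parameter\\
$M_N=-\frac12\log\det(I+qA)$ & size of the cost above the threshold\\
\bottomrule
\end{tabular}
\end{table}

For the AR(1) model, \citet[Theorem 1.1]{li} proves that $\TC_N\to0$ if some $L_N$ satisfies $L_NK^2/N\to0$ and $K|\rho_{\rm X}|^{2(L_N+1)}\to0$. These conditions force $K^2\log K=o(N)$. At $K\sim\lambda\sqrt N$, \citet[Theorem 1.2]{li} obtains lower bounds by counting adjacent selected pairs. The limiting distribution and the phase diagram of $\TC_N$ are not determined there. Our first result replaces the sufficient condition by an exact one that holds far beyond AR(1).

\begin{theorem}[First main result, readable form]
Suppose that the principal submatrices of $\Gamma_N$ of order at most four have eigenvalues bounded away from zero. Then, for arbitrary $R_N$ and $K_N$,
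\[
 \TC_N\to0\ \text{in probability}
 \quad\Longleftrightarrow\quad
 \frac{K_N}{N}\,\|R_N-I\|_F\to0 .
\]
If instead $\tau_N\to\infty$, then $\TC_N\to\infty$ in probability. Theorem~\ref{thm:one} gives the finite-$N$ statement.
\end{theorem}

The critical budget is thus $N/\|R-I\|_F$. Call the model \emph{stationary} if $\Gamma_{ij}=r(i-j)$ and $R_{ij}=\kappa(i-j)$ for fixed correlation functions $r,\kappa$ on $\mathbb Z$. In that case the critical budget has order $\sqrt N$ exactly when $\kappa\in\ell^2$. Put
\[
 \vartheta_h=(1-r(h)^2)^{-m/2},\quad f_h=-\tfrac12\log(1-\kappa(h)^2),\quad
 \mu=\sum_{h\ge1}\vartheta_hf_h,\quad \sigma^2=\sum_{h\ge1}\vartheta_hf_h^2 .
\]

\begin{theorem}[Second main result, readable form]
In a stationary model with $r(h)\to0$ and $\kappa\in\ell^2$, if $K/\sqrt N\to\lambda\in(0,\infty)$, then
\[
 \TC_N\Rightarrow\sum_{h\ge1}f_h\Pi_h,\qquad
 \Pi_h\sim\operatorname{Poisson}(\lambda^2\vartheta_h)\ \text{independent}.
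\]
For $\sqrt N\ll K\ll N$, under spectral bounds that hold in the AR(1) model, $\TC_N$ is asymptotic to $\mu K^2/N$ and has Gaussian fluctuations of size $\sigma K/\sqrt N$. See Theorem~\ref{thm:two}.
\end{theorem}

\begin{theorem}[Third main result, readable form]
Suppose that the eigenvalues of $\Gamma_N$ and $R_N$ are bounded away from zero. If $\tau_N\to\infty$, then $\TC_N$ has the order of $M_N$. In a stationary model with $r(h)\to0$, where $\kappa\notin\ell^2$ has a spectral density, $\TC_N/M_N\to1$ in probability at every critical or supercritical budget $K=o(N)$. See Theorem~\ref{thm:three}.
\end{theorem}

Apart from \citet{li}, the closest work concerns independent or uniform sampling. \citet{bmm} classify the sparse limits of quadratic forms in independent Bernoulli variables. \citet{tulino} find the limiting spectrum of a Toeplitz matrix whose indices are retained independently with a fixed probability, and then expand the associated channel capacity for small retention probabilities. \citet{schwarze} study log-determinants of uniformly chosen principal submatrices. Here the sample is dependent and its density may tend to zero with $N$.

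Several tools are borrowed. The threshold sets, the threshold sandwich and the factorial-moment count follow \citet{li}. Conditioning on leading principal components is familiar from multiple testing \citep{fan}. Identity~\eqref{eq:det} is an instance of determinant preservation in the sense of \citet{dlm}. Lemma~\ref{lem:entropy} adapts the entropy-method proof of Janson's inequality \citep[Chapter 6]{blm}.

\paragraph{Contributions.}
\begin{enumerate}
\item We give a necessary and sufficient condition for vanishing cost, for every cost matrix, and show that the order four in the hypothesis on the scores is optimal.
\item For short-memory costs we identify the critical law and the supercritical mean and fluctuations. This completes the AR(1) phase diagram for $K=o(N)$.
\item We determine the order of the supercritical cost without stationarity, and its exact asymptotics for long-memory costs.
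\end{enumerate}

Section~\ref{sec:model} collects basic estimates and states the first theorem, and Section~\ref{sec:budget} works out examples. Section~\ref{sec:aux} presents the auxiliary theorem behind the threshold. Section~\ref{sec:critical} states the limit theorems. The three appendices prove the three main results in order.

\section{General one-step random-covariance model and the first main theorem}\label{sec:model}

Fix $\gamma\in(0,1)$ and write $[N]=\{1,\dots,N\}$. Constants $c,C>0$ depend only on $m$ and $\gamma$ and, in stationary models, on $r$ and $\kappa$. Further dependence is shown by subscripts.

\subsection{Hypotheses on the score field}

Our basic hypothesis is
\begin{equation}\label{ND}
 \Gamma_S\succeq\gamma I\qquad\text{whenever }|S|\le4. \tag{ND}
\end{equation}
It implies that each pair $(Y_i,Y_j)$ has a density, so ties have probability zero. It holds if $\Gamma\succeq\gamma I$. For a suitable $\gamma$, it also holds for every stationary field whose correlations tend to zero.

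\begin{lemma}[Stationary fields are nondegenerate]\label{lem:stat}
If $\Gamma_{ij}=r(i-j)$ and $r(h)\to0$, then $\inf_{S\subset\mathbb Z,\,|S|=s}\lambda_{\min}(\Gamma_S)>0$ for every $s$.
\end{lemma}

\begin{proof}
By Wiener's lemma the spectral measure has no atoms. A nonzero trigonometric polynomial has finitely many zeros, so each $\Gamma_S$ is nonsingular. From any sequence of $s$-sets, extract a subsequence along which each consecutive gap is constant or tends to infinity. Along it, $\Gamma_S$ converges to a block-diagonal matrix with nonsingular blocks.
\end{proof}

\subsection{Threshold sets and small-ball structure}

For $0<t\le1$, let $B_t\subset\mathbb R^m$ be the centered ball of standard Gaussian measure $t$, with $B_1=\mathbb R^m$. Put $T(t)=\{i:Y_i\in B_t\}$. Then $\bE|T(t)|=Nt$, and
\begin{equation}\label{eq:incl}
 |T(t)|\le K\ \Longrightarrow\ T(t)\subset S_{N,K},\qquad
 |T(t)|\ge K\ \Longrightarrow\ S_{N,K}\subset T(t).
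\end{equation}

\begin{lemma}[Joint small balls]\label{lem:ball}
Uniformly over sets $S$ with $|S|=s$ and $\Gamma_S\succeq\gamma I$,
\[
 c_st^s\le\bP(S\subset T(t))\le C_st^s,\qquad
 \bP(S\subset T(t))\sim(\det\Gamma_S)^{-m/2}t^s\quad(t\to0).
\]
\end{lemma}

\begin{proof}
For $t\le1/2$ the volume of $B_t$ is comparable to $t$, and it is asymptotic to $(2\pi)^{m/2}t$ as $t\to0$. If $\varrho$ is its radius, the density of $(Y_i)_{i\in S}$ on $B_t^s$ is $(2\pi)^{-ms/2}(\det\Gamma_S)^{-m/2}e^{O(s\varrho^2/\gamma)}$. Integrate over $B_t^s$. For $t>1/2$ the bounds follow by monotonicity.
\end{proof}

\subsection{Conditional total correlation}

For $x>-1$ let $g(x)=x-\log(1+x)=x^2\int_0^1 s(1+sx)^{-1}ds$. Thus $g(x)/x^2$ is decreasing and
\begin{equation}\label{eq:g}
 \frac{x^2}{2\max(1,1+x)}\le g(x)\le\frac{x^2}{2\min(1,1+x)}.
\end{equation}
Set $W(S)=\frac12\|A_S\|_F^2$, the sum of $R_{ij}^2$ over pairs $i<j$ in $S$. Since $\tr A_S=0$, we have $\TC(S)=\frac12\tr g(A_S)$. Hence
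\begin{equation}\label{eq:TCW}
 \frac{W(S)}{2\bigl(1+\sqrt{2W(S)}\bigr)}\le\TC(S)\le\frac{W(S)}{2\lambda_{\min}(R_S)},
 \qquad \lambda_{\min}(R_S)\ge1-\sqrt{2W(S)}.
\end{equation}
For a set function $F$, write $\partial_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\})$. If $Z\sim N(0,R)$, the Schur complement formula gives
\begin{equation}\label{eq:incr}
 \partial_i\TC(S)=-\tfrac12\log\Var(Z_i\mid Z_{S\setminus\{i\}})\ge0.
\end{equation}
So both $\TC$ and $\partial_i\TC$ are increasing set functions.

\begin{theorem}[First main theorem: Frobenius-norm threshold]\label{thm:one}
Assume \eqref{ND}. There is $c=c(m,\gamma)>0$, and for every $\eps>0$ there is $b=b(\eps,m,\gamma)<\infty$, such that for all $N$, $K\ge2$ and $R$:
\begin{enumerate}
\item[(a)] $\bP(W(S_{N,K})>b\tau_N^2)\le\eps$;
\item[(b)] $\bP(W(S_{N,K})<\tau_N^2/b)\le\eps$ if $\tau_N\ge b$;
\item[(c)] $\bP(W(S_{N,K})\ge c\tau_N^2)\ge c\min(1,\tau_N^2)$.
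\end{enumerate}
Consequently, $\TC_N\to0$ in probability if and only if $\tau_N\to0$, and $\TC_N\to\infty$ in probability if $\tau_N\to\infty$. If also $R_N\succeq\gamma I$, then $(\TC_N)$ is tight if and only if $(\tau_N)$ is bounded.
\end{theorem}

\begin{remark}[Three sites are not enough]
Let $N$ be even and let $\xi_0,\xi_1,\dots$ be independent $N(0,I_m)$. Put $Y_{2k-1}=(\xi_k+\xi_0)/\sqrt2$ and $Y_{2k}=(\xi_k-\xi_0)/\sqrt2$. Any three of these are linearly independent, and only finitely many $3\times3$ correlation matrices occur. So \eqref{ND} holds with three in place of four.

Let $R$ be block diagonal, with correlation $1/2$ on each pair $\{2k-1,2k\}$, and let $K=\lfloor N^{3/4}\rfloor$. Then $\tau_N=K/(2\sqrt N)\to\infty$. For fixed $t$, the law of large numbers given $\xi_0$ shows that $S_{N,K}\subset T(t)$ eventually. But $T(t)$ contains a block only if $\sqrt2\,\xi_0\in2B_t$. Letting $t\to0$ gives $\bP(\TC_N=0)\to1$.
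\end{remark}

\section{Budget implications within the model}\label{sec:budget}

An AR(1) correlation matrix has spectrum between $(1-|\rho|)/(1+|\rho|)$ and its reciprocal. Theorems~\ref{thm:one} and~\ref{thm:two} therefore apply in full to the model of \citet{li}. Its cost vanishes if and only if $K=o(\sqrt N)$. The critical lower bounds of that paper are the contribution of the term $h=1$ to $\sum_hf_h\Pi_h$.

Slowly decaying cost kernels change both the threshold and the nature of the limit.

\begin{corollary}[Power-law costs]
Consider a stationary model with $r(h)\to0$ and $\kappa(h)\sim dh^{-\beta}$, where $d,\beta>0$. Then $\TC_N\to0$ in probability if and only if $K=o(K_N^*)$, where
\[
 K_N^*=\sqrt N\quad(\beta>\tfrac12),\qquad
 K_N^*=\sqrt{N/\log N}\quad(\beta=\tfrac12),\qquad
 K_N^*=N^\beta\quad(\beta<\tfrac12).
\]
Suppose also that $\Gamma_N\succeq\gamma I$, that $\kappa$ has a spectral density bounded below by $\gamma$, and that $K/K_N^*\to\lambda\in(0,\infty)$. Then, in probability,
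\[
 \TC_N\to\tfrac12d^2\lambda^2\quad(\beta=\tfrac12),\qquad
 \TC_N\to-\tfrac12\log\det\nolimits_2(I+\lambda d\,\mathcal K_\beta)\quad(\beta<\tfrac12).
\]
Here $\mathcal K_\beta$ is the operator on $L^2[0,1]$ with kernel $|x-y|^{-\beta}$, and $\det_2(I+X)=e^{-\tr g(X)}$ is the Carleman--Fredholm determinant.
\end{corollary}

\begin{proof}
The thresholds follow from Theorem~\ref{thm:one} and $a^2=2\sum_{h=1}^{N-1}(N-h)\kappa(h)^2$. By Theorem~\ref{thm:three}(b), it remains to find the limit of $M_N=\frac12\tr g(qA)$.

If $\beta=1/2$, then $\|qA\|_{\rm op}=O(q\sqrt N)\to0$, so $M_N\sim\tau_N^2/4\to d^2\lambda^2/2$.

If $\beta<1/2$, the kernel $KA_{\lceil Nx\rceil,\lceil Ny\rceil}$ has the same nonzero spectrum as $qA$. It converges almost everywhere to $\lambda d|x-y|^{-\beta}$ and is dominated by a multiple of this function, so it converges in $L^2$. The limit operator is positive semidefinite because $qA\succeq-qI$. Finally, $\det_2$ is continuous in the Hilbert--Schmidt norm \citep[Theorem 9.2]{simon}.
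\end{proof}

\section{Auxiliary occupation theorem and proof roadmap}\label{sec:aux}

Without decay of correlations, $|T(t)|$ need not concentrate around its mean. The next theorem replaces concentration. It says that weighted counts of selected sites or pairs are unlikely to fall far below their means.

Let $s\in\{1,2\}$, let $(w_e)$ be a probability distribution on the $s$-subsets of $[N]$, and let $t\le1/2$. Define
\[
 U=t^{-s}\sum_ew_e\one\{e\subset T(t)\},\qquad
 \omega=\sum_{e\cap e'\ne\emptyset}w_ew_{e'}\,t^{-|e\cap e'|}.
\]
Under \eqref{ND}, Lemma~\ref{lem:ball} gives
\begin{equation}\label{eq:moments}
 \bE U\ge c,\qquad \bE U^2\le C(1+\omega).
\end{equation}

\begin{theorem}[Auxiliary occupation theorem]\label{thm:aux}
Assume \eqref{ND}. For every $\eps>0$ there is $\delta=\delta(\eps,m,\gamma)\in(0,1)$ such that $\omega\le\delta$ implies $\bP(U<\delta)\le\eps$.
\end{theorem}

The case $s=1$ places $S_{N,K}$ inside a threshold set of density $O(q)$, and a first moment then bounds $W$ from above. The case $s=2$ bounds $W$ from below, provided that $\omega$ is small. For general weights this can fail: a quadratic form supported on a star may have a large mean and still vanish with high probability; compare \citet[Example 3]{bmm}. Positive definiteness of $R$ excludes such weights.

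\begin{lemma}[No dominant row]\label{lem:row}
For $w_{\{i,j\}}=2R_{ij}^2/a^2$ one has
\[
 W(T(t))=\tfrac12(ta)^2U,\qquad \omega\le\frac2{(ta)^2}+\frac4{ta}.
\]
\end{lemma}

\begin{proof}
The identity is immediate. Since $R^2\preceq\|R\|_{\rm op}R$,
\[
 1+\sum_{j\ne i}R_{ij}^2=(R^2)_{ii}\le\|R\|_{\rm op}\le1+a.
\]
Thus $\pi_i=\sum_{e\ni i}w_e\le2/a$. Also $\sum_i\pi_i=2$ and $w_e\le2/a^2$. Insert these into $\omega\le t^{-2}\sum_ew_e^2+t^{-1}\sum_i\pi_i^2$.
\end{proof}

Appendix~\ref{app:one} proves Theorem~\ref{thm:aux} and deduces Theorem~\ref{thm:one}.

\section{Critical and supercritical limits of the Gaussian cost}\label{sec:critical}

\begin{theorem}[Second main theorem: short-memory costs]\label{thm:two}
Consider a stationary model with $r(h)\to0$ and $0<\sum_{h\ge1}\kappa(h)^2<\infty$. Then $\mu,\sigma\in(0,\infty)$, and the following hold.
\begin{enumerate}
\item[(a)] If $K/\sqrt N\to\lambda\in(0,\infty)$, then $\TC_N\Rightarrow\sum_{h\ge1}f_h\Pi_h$, where the $\Pi_h$ are independent Poisson variables with means $\lambda^2\vartheta_h$.
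\item[(b)] If $R_N\succeq\gamma I$, $K/\sqrt N\to\infty$ and $K/N\to0$, then $\TC_N/(K^2/N)\to\mu$ in probability.
\item[(c)] Suppose $R_N\succeq\gamma I$ and $\gamma I\preceq\Gamma_N\preceq\gamma^{-1}I$. Then $\bE\TC_N\sim\mu K^2/N$ for the budgets in (a) and in (b). For the budgets in (b),
\[
 \frac{\TC_N-b_N}{\sigma K/\sqrt N}\Rightarrow N(0,1),\qquad
 \text{where } b_N=\bE\TC(T(q))\sim\mu K^2/N.
\]
\end{enumerate}
\end{theorem}

We normalize a spectral density $\phi$ by $\kappa(h)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ihx}\phi(x)\,dx$.

\begin{theorem}[Third main theorem: the determinant scale]\label{thm:three}
Assume $\Gamma_N\succeq\gamma I$ and $R_N\succeq\gamma I$.
\begin{enumerate}
\item[(a)] If $\tau_N\to\infty$, then
\[
 \lim_{b\to\infty}\liminf_{N\to\infty}\bP(M_N/b\le\TC_N\le bM_N)=1.
\]
\item[(b)] Suppose that the model is stationary, that $r(h)\to0$, and that $\kappa\notin\ell^2$ has a spectral density $\phi\ge\gamma$. If $K=o(N)$ and $\liminf\tau_N>0$, then $\TC_N/M_N\to1$ in probability.
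\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:two} and~\ref{app:three}.

\section{Discussion}

Under \eqref{ND}, the cost matrix alone fixes the scale of the threshold. Whether the scores matter to leading order depends on the memory of the cost. If $\kappa\in\ell^2$, the cost comes from isolated close pairs, and the scores enter through the factors $\vartheta_h$. If $\kappa\notin\ell^2$, it comes from many weak interactions between distant sites. These average out, so that even the critical limit is deterministic and depends on neither $r$ nor $m$.

\paragraph{Limitations.}
The exact limits require stationarity and $K=o(N)$. For $K$ proportional to $N$ we obtain only the order of the cost. We do not identify the fluctuations in the long-memory case. As in \citet{li}, the results concern one step of a Gaussian model and make no claim about trained categorical decoders.

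\section{Conclusion}

Lowest-score selection has negligible Gaussian total correlation exactly when $K=o(N/\|R-I\|_F)$. The square-root rule is the short-memory case of this criterion, and there the cost passes from zero through a Poisson series to Gaussian fluctuations. With long memory the threshold is lower, and the cost follows the determinant of $(1-q)I+qR$.

\appendix

\section{Proofs for the first main theorem}\label{app:one}

\subsection{Proof of the occupation theorem}

We condition on a bounded number of principal components and show that the conditional variance of the count is small.

Write $Y_i=Gv_i$, where $v_i\in\mathbb R^N$ are unit vectors with Gram matrix $\Gamma$ and $G$ is an $m\times N$ matrix of independent standard normals. Let $\pi_i=\sum_{e\ni i}w_e$, so that $\sum_i\pi_i\le2$ and $\pi_i^2\le\omega$. Fix $\eta>0$. Let $F$ be the span of the eigenvectors of $\sum_i\pi_iv_iv_i^\top$ with eigenvalue above $\eta$. Decompose $v_i=v_i'+v_i''$ with $v_i'\in F$ and $v_i''\perp F$. Then
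\begin{equation}\label{eq:pca}
 \dim F\le2/\eta,\qquad
 \sum_{i,j}\pi_i\pi_j\langle v_i'',v_j''\rangle^2
 =\Bigl\|\sum_i\pi_iv_i''(v_i'')^\top\Bigr\|_F^2\le2\eta.
\end{equation}
Let $\mathcal F$ be generated by the restriction of $G$ to $F$. Given $\mathcal F$, the $Y_i$ are Gaussian with means $Gv_i'$ and covariances $\langle v_i'',v_j''\rangle I_m$.

\emph{Step 1: few sets become degenerate.}
Call $e$ \emph{bad} if some unit vector $\alpha\in\mathbb R^e$ has $\|\sum_{i\in e}\alpha_iv_i''\|<\sqrt\gamma/4$, and \emph{good} otherwise. For bad $e$, fix such an $\alpha$ and put $x_e=\sum_{i\in e}\alpha_iv_i'\in F$, so that $\|x_e\|\le2$. If $e,e'$ are bad and disjoint, \eqref{ND} applied to $e\cup e'$ gives
\[
 \|x_e-x_{e'}\|\ge\sqrt{2\gamma}-\sqrt\gamma/2\ge\sqrt\gamma/2.
\]
By comparing volumes in $F$, a maximal family of disjoint bad sets has at most $n_\eta=(1+8/\sqrt\gamma)^{2/\eta}$ members. Every bad set meets the union of this family. The bad sets therefore have total weight at most $2n_\eta\sqrt\omega$. Assume that $\omega$ is small enough to make this at most $1/4$, and let $U'\le U$ be the part of $U$ that comes from good sets.

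\emph{Step 2: conditional mean.}
For $b>0$ we have $\bE\sum_i\pi_i\one\{\|Gv_i'\|>b\}\le2m/b^2$. So, with probability at least $1-8m/b^2$, the good sets with $\|Gv_i'\|\le b$ for all $i\in e$ have weight at least $1/2$. For such a set, the conditional covariance of $(Y_i)_{i\in e}$ has spectrum in $[\gamma/16,2]$. Its conditional density on $B_{1/2}^s$ is then bounded below, and $\bP(e\subset T(t)\mid\mathcal F)\ge c_bt^s$. Hence
\begin{equation}\label{eq:condmean}
 \bP\bigl(\bE[U'\mid\mathcal F]<c_b/2\bigr)\le8m/b^2,
\end{equation}
where $c_b$ does not depend on $\eta$.

\emph{Step 3: conditional variance.}
Expand $\bE\Var(U'\mid\mathcal F)$ over pairs of good sets $e,e'$. The expected conditional covariance of the two indicators is at most
\begin{equation}\label{eq:crude}
 \bP(e\cup e'\subset T(t))\le Ct^{2s-|e\cap e'|}.
\end{equation}
Intersecting pairs thus contribute at most $C\omega$.

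For disjoint $e,e'$, let $\theta_{ee'}=\max_{i\in e,j\in e'}|\langle v_i'',v_j''\rangle|$. We claim the bound $C\theta_{ee'}t^{2s}$. If $\theta_{ee'}>\gamma/64$, it follows from \eqref{eq:crude}. Otherwise the off-diagonal block of the conditional covariance of $(Y_i)_{i\in e\cup e'}$ has norm at most $\gamma/32$. This covariance and its block-diagonal part are then both $\succeq(\gamma/32)I$. On the convex set of such matrices, Fourier inversion shows that the Gaussian density is Lipschitz in the covariance, uniformly in the argument and the mean. The joint conditional density therefore differs from the product of its two marginals by at most $C\theta_{ee'}$. Integration over $B_t^{2s}$ proves the claim.

By Cauchy--Schwarz and \eqref{eq:pca}, $\sum w_ew_{e'}\theta_{ee'}\le\sqrt{2\eta}$. Thus $\bE\Var(U'\mid\mathcal F)\le C(\omega+\sqrt\eta)$. Chebyshev's inequality and \eqref{eq:condmean} give
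\[
 \bP(U<c_b/4)\le8m/b^2+Cc_b^{-2}(\omega+\sqrt\eta).
\]
Choose first $b$ large, then $\eta$ small, and finally $\delta\le c_b/4$ small. \qed

\subsection{Deduction of the first main theorem}

(a) Take $\eps<1/2$ and $\delta$ as in Theorem~\ref{thm:aux}. If $t=q/\delta\le1/2$, apply that theorem with $s=1$ and $w_i=1/N$. Here $\omega=\delta/K\le\delta$ and $U=\delta|T(t)|/K$, so $\bP(|T(t)|<K)\le\eps$. If $q/\delta>1/2$, take $t=1$. In both cases
\begin{equation}\label{eq:upper}
 q\le t\le2q/\delta,\qquad \bP(S_{N,K}\subset T(t))\ge1-\eps.
\end{equation}
Since $\bE W(T(t))\le Ct^2a^2$, Markov's inequality gives (a), after renaming $\eps$.

(b) Markov's inequality and \eqref{eq:incl} give
\begin{equation}\label{eq:lower}
 \bP(T(\eps q)\subset S_{N,K})\ge1-\eps.
\end{equation}
Use the weights of Lemma~\ref{lem:row} with $t=\eps q$. Then $ta=\eps\tau_N$, so $\omega\le\delta$ for large $\tau_N$. By Theorem~\ref{thm:aux}, $W(S_{N,K})\ge\frac12\delta\eps^2\tau_N^2$ with probability at least $1-2\eps$.

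(c) Use the same weights with $t=\eps_0q$, and put $U^\circ=U\one\{|T(t)|\le K\}$. If $|T(t)|>K$, then $|T(t)\setminus e|\ge K-1\ge K/2$ for every pair $e$. Hence
\[
 \bP(e\subset T(t),\,|T(t)|>K)\le\frac2K\sum_{k\notin e}\bP(e\cup\{k\}\subset T(t))\le C\eps_0t^2.
\]
For a small $\eps_0=\eps_0(m,\gamma)$, it follows that $\bE U^\circ\ge c$. By \eqref{eq:moments} and the Paley--Zygmund inequality,
\[
 \bP(U^\circ\ge c/2)\ge\frac{c'}{1+\omega}\ge c''\min(1,\tau_N^2).
\]
As $W(S_{N,K})\ge\frac12(\eps_0\tau_N)^2U^\circ$, this proves (c).

The statements on $\TC_N$ follow from (a)--(c) and \eqref{eq:TCW}, applied along subsequences. \qed

\section{Proofs for the second main theorem}\label{app:two}

Lemma~\ref{lem:stat} applies to both $r$ and $\kappa$. So $\vartheta_h$ is bounded, $\kappa_*=\sup_{h\ge1}|\kappa(h)|<1$, and $f_h\le C\kappa(h)^2$. In particular $\mu$ and $\sigma$ are finite. Define
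\[
 n_h(S)=\#\{i:i,i+h\in S\},\qquad Q_L=\sum_{h=1}^Lf_hn_h,\qquad
 \eps_L=\sum_{h>L}\kappa(h)^2 .
\]

\subsection{Reduction to close pairs}

Let $\mathcal R_L(S)$ be $\sum_{h>L}\kappa(h)^2n_h(S)$ plus the number of three-point subsets of $S$ of diameter at most $2L$. By Lemma~\ref{lem:ball},
\begin{equation}\label{eq:rem}
 \bE\mathcal R_L(T(t))\le CNt^2(\eps_L+L^2t).
\end{equation}

\begin{lemma}[Pair approximation]\label{lem:pair}
We have $|\TC(S)-Q_L(S)|\le C\mathcal R_L(S)$ whenever $\mathcal R_L(S)\le c$. If $R\succeq\gamma I$, this holds for all $S$. The constants do not depend on $L$.
\end{lemma}

\begin{proof}
Join two points of $S$ if their distance is at most $L$. Let $B$ be obtained from $R_S$ by keeping only the diagonal and the entries of isolated edges. Every other edge lies in one of the triples counted by $\mathcal R_L$. Hence
\[
 \bigl|Q_L(S)+\tfrac12\log\det B\bigr|\le C\mathcal R_L(S),\qquad
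 \|R_S-B\|_F^2\le6\mathcal R_L(S).
\]
The matrix $B$ is block diagonal, with $(1-\kappa_*)I\preceq B\preceq2I$, and $R_S-B$ vanishes on its blocks. So $X=B^{-1/2}(R_S-B)B^{-1/2}$ has trace zero and $\|X\|_F^2\le C\mathcal R_L(S)$. Moreover,
\[
 \TC(S)=-\tfrac12\log\det B+\tfrac12\tr g(X).
\]
If $\mathcal R_L(S)$ is small, then $I+X\succeq I/2$. If $R\succeq\gamma I$, then $I+X\succeq\gamma I/2$. In either case \eqref{eq:g} finishes the proof.
\end{proof}

\subsection{Poisson limit and law of large numbers}

Let $t\to0$ with $\liminf Nt^2>0$. A joint factorial moment of the counts $n_h(T(t))$ is the sum of $\bP(e_1\cup\dots\cup e_k\subset T(t))$ over tuples of distinct pairs with prescribed lengths $h_1,\dots,h_k$. Lemmas~\ref{lem:stat} and~\ref{lem:ball} apply to every term.

There are $(1+o(1))N^k$ tuples whose pairs are at mutual distance above $\sqrt N$. Since $r(h)\to0$, each has probability $(1+o(1))t^{2k}\prod_j\vartheta_{h_j}$, uniformly. The other disjoint tuples contribute $o(N^kt^{2k})$. An overlapping tuple forms a graph with $\nu<k$ components and at least $2\nu+1$ vertices. For each $\nu$, these contribute $O(N^\nu t^{2\nu+1})=o((Nt^2)^k)$. The factorial moment is therefore asymptotic to $\prod_j(\vartheta_{h_j}Nt^2)$.

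If $t\sqrt N\to\lambda$, the method of moments gives $(n_h(T(t)))_{h\le L}\Rightarrow(\Pi_h)_{h\le L}$. Use Lemma~\ref{lem:pair} and \eqref{eq:rem}, and let $L\to\infty$ after $N\to\infty$. This yields $\TC(T(t))\Rightarrow\sum_hf_h\Pi_h$.

If $Nt^2\to\infty$, the cases $k=1,2$ give $n_h(T(t))/(Nt^2)\to\vartheta_h$ in $L^2$. When $R\succeq\gamma I$, the same truncation gives $\TC(T(t))/(Nt^2)\to\mu$ in $L^1$. In particular $b_N\sim\mu K^2/N$.

Finally, suppose only that $r(h)\to0$, $t\to0$ and $Nt\to\infty$. Then $\vartheta_h\to1$, so Lemma~\ref{lem:ball} gives $\bE|T(t)|^2\sim(Nt)^2$. By Chebyshev's inequality, for fixed $\eps\in(0,1)$,
\begin{equation}\label{eq:sandwich}
 \bP\bigl(T((1-\eps)q)\subset S_{N,K}\subset T((1+\eps)q)\bigr)\to1
 \qquad\text{if } K\to\infty,\ q\to0.
\end{equation}
The function $\TC$ is increasing, and the law of $\sum_hf_h\Pi_h$ is weakly continuous in $\lambda$. Letting $\eps\to0$ proves (a) and (b).

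\subsection{Conditional independence}\label{sec:ci}

This subsection needs no stationarity. If $\Gamma\succeq\gamma I$, write $Y_i=Y_i'+\sqrt\gamma\,\zeta_i$, where $Y'$ has covariance $(\Gamma-\gamma I)\otimes I_m$ and the $\zeta_i$ are independent $N(0,I_m)$, independent of $Y'$. Given $Y'$, the events $\{i\in T(t)\}$ are independent, with probabilities
\[
 p_i=\psi_t(Y_i'),\qquad \psi_t(y)=\bP(y+\sqrt\gamma\,\zeta_1\in B_t),\qquad \bE p_i=t.
\]
For $t\le1/2$, integrating the Gaussian density and its gradient over $B_t$ gives
\begin{equation}\label{eq:psi}
 \psi_t\le Ct,\qquad\|\nabla\psi_t\|\le Ct,\qquad \psi_t(y)\ge c_bt\quad\text{for }\|y\|\le b.
\end{equation}
It follows that
\begin{equation}\label{eq:cov}
 |\Cov(p_i,p_j)|\le Ct^2|\Gamma_{ij}|.
\end{equation}
Indeed, for $i\ne j$ write $Y_j'=\rho Y_i'+\sqrt{1-\rho^2}\,\widetilde Y$, with $\rho=\Gamma_{ij}/(1-\gamma)$ and $\widetilde Y$ an independent copy of $Y_i'$. The covariance equals $\bE[p_i(\psi_t(Y_j')-\psi_t(\widetilde Y))]$, and $\bE\|Y_j'-\widetilde Y\|\le C|\rho|$.

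If also $\Gamma\preceq\gamma^{-1}I$, then for any set function $F$, with $T=T(t)$,
\begin{equation}\label{eq:poincare}
 \Var\bE[F(T)\mid Y']\le Ct^2\sum_i\bE(\partial_iF(T))^2,\qquad
 \Var F(T)\le Ct\sum_i\bE(\partial_iF(T))^2.
\end{equation}
The first bound is the Gaussian Poincar\'e inequality, because the derivative of $\bE[F\mid Y']$ in $p_i$ is $\bE[\partial_iF\mid Y']$. The second follows by adding the Efron--Stein bound $\Var(F\mid Y')\le\sum_ip_i\bE[(\partial_iF)^2\mid Y']$. In particular, $\Var|T(t)|\le CNt$.

\subsection{Gaussian fluctuations and the mean}

Assume the hypotheses of (c). In Steps 1--3 the budget is as in (b), and $T=T(q)$. The conditional variance in \eqref{eq:incr} is at least $\gamma$, and at least $1-\gamma^{-1}\sum_{j\in S\setminus\{i\}}R_{ij}^2$. Thus
\begin{equation}\label{eq:incbound}
 \partial_i\TC(S)\le C\min\Bigl(1,\sum_{j\in S\setminus\{i\}}R_{ij}^2\Bigr).
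\end{equation}

\emph{Step 1: the remainder.}
Put $F=\TC-Q_L$. Then $|\partial_iF|\le C$, uniformly in $L$. Consider the points of $T\setminus\{i\}$ within distance $L$ of $i$. The event that there is none contributes at most $Cq\eps_L$ to $\bE|\partial_iF(T)|$, by \eqref{eq:incbound}. The event that there are at least two has probability at most $CL^2q^2$.

Suppose there is exactly one, say $j$. Then $\partial_iF(T)=\frac12\log(v_0/v)$, where $v_0=1-R_{ij}^2$ and $v=\Var(Z_i\mid Z_{T\setminus\{i\}})\ge\gamma$. Regressing $Z_i-R_{ij}Z_j$ on $Z_{T\setminus\{i\}}$ gives
\[
 0\le v_0-v\le\gamma^{-1}\sum_{k\in T\setminus\{i,j\}}(R_{ik}-R_{ij}R_{jk})^2.
\]
Summing over $j$ and $k$, this event contributes at most $CLq^2$. By \eqref{eq:poincare},
\begin{equation}\label{eq:varrem}
 \Var\bigl(\TC(T)-Q_L(T)\bigr)\le CNq^2(\eps_L+L^2q).
\end{equation}

\emph{Step 2: the pair sum.}
Fix $L$ with $\sigma_L^2=\sum_{h\le L}\vartheta_hf_h^2>0$. Since $\bE(\partial_in_h(T))^2\le4q$, \eqref{eq:poincare} gives $\Var\bE[n_h(T)\mid Y']\le CNq^3$. Therefore $\bE[Q_L(T)\mid Y']-\bE Q_L(T)=o_{\bP}(q\sqrt N)$, and
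\[
 \Var(Q_L(T)\mid Y')=\sum_{h\le L}f_h^2\,\bE[n_h(T)\mid Y']+O_L(Nq^3)
 =(\sigma_L^2+o_{\bP}(1))Nq^2 .
\]
Given $Y'$, $Q_L(T)$ is the sum of the $L$-dependent variables $\sum_{h\le L}f_h\one\{i,i+h\in T\}$, whose third absolute central moments are $O_L(q^2)$. For a centered $L$-dependent sum $\sum_iX_i$ of variance one, the Kolmogorov distance to $N(0,1)$ is at most $C_L\sum_i\bE|X_i|^3$ \citep[Theorem 2.6]{chenshao}. Here this bound is $O_{\bP}((Nq^2)^{-1/2})$. Hence $(Q_L(T)-\bE Q_L(T))/(q\sqrt N)\Rightarrow N(0,\sigma_L^2)$. Letting $L\to\infty$ and using \eqref{eq:varrem} gives $(\TC(T)-b_N)/(q\sqrt N)\Rightarrow N(0,\sigma^2)$.

\emph{Step 3: exact selection.}
Fix $b>0$ and put $T_\pm=T(q\pm bq/\sqrt K)$. With probability at least $1-C/b^2$, both $S_{N,K}$ and $T$ lie between $T_-$ and $T_+$. By \eqref{eq:incbound},
\[
 \TC(T_+)-\TC(T_-)\le C\sum_{i\in T_+\setminus T_-}\ \sum_{j\in T_+\setminus\{i\}}R_{ij}^2.
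\]
Conditional independence and \eqref{eq:psi} give $\bP(i\in T_+\setminus T_-,\,j\in T_+)\le Cbq^2/\sqrt K$. So the right side has mean at most $CbNq^2/\sqrt K=Cb\sqrt q\cdot q\sqrt N$. Since $q\to0$ and $b$ is arbitrary, $\TC_N-\TC(T)=o_{\bP}(q\sqrt N)$. This proves the central limit theorem.

\emph{Step 4: the mean.}
Take a budget as in (a) or (b). For fixed $b\ge2$ and large $N$,
\[
 \TC_N\le\frac{W(T(bq))}{2\gamma}+CK\one\{|T(bq)|<K\}.
\]
The second term has mean at most $C/b$, by Chebyshev's inequality. The first, divided by $Nq^2$, is bounded in $L^2$ by Lemma~\ref{lem:row} and \eqref{eq:moments}. Since $Nq^2$ is bounded below, $\TC_N/(Nq^2)$ is uniformly integrable. Parts (a) and (b) now give $\bE\TC_N\sim\mu Nq^2$. \qed

\section{Proofs for the third main theorem}\label{app:three}

Write $H=2\TC$. For a diagonal matrix $D$ with entries in $[0,1]$, put $J(D)=-\log\det(I+DA)$. Abbreviate $J(t)=J(tI)=\tr g(tA)$, so that $J(q)=2M_N$. The eigenvalues $\alpha_k$ of $A$ are at least $\gamma-1$. By \eqref{eq:g}, for $0<t\le1$,
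\begin{equation}\label{eq:J}
 J(t)\asymp\sum_k\min(t^2\alpha_k^2,\,t|\alpha_k|),\qquad
 J(t)\ge\frac{(ta)^2}{2(1+ta)}.
\end{equation}
Suppose that $T$ contains the sites independently with probabilities $p_i$, and let $D=\operatorname{diag}(p_i)$. If $P_T$ is the coordinate projection onto $T$, then $\det R_T=\det(I+P_TA)$. The rows of $I+P_TA$ are independent, so multilinearity gives
\begin{equation}\label{eq:det}
 \bE e^{-H(T)}=\det(I+DA)=e^{-J(D)}.
\end{equation}

\subsection{The order of the cost}

\begin{lemma}[Upper bound on the mean]\label{lem:mean}
Let $0<t\le1$. If a random set $T$ satisfies $\bP(i\in T)\le C_0t$ and $\bP(i,j\in T)\le C_0t^2$ for $i\ne j$, then $\bE H(T)\le CC_0J(t)$.
\end{lemma}

\begin{proof}
Write $A=A_1+A_2$, where $A_2\succeq0$ is the spectral part of $A$ above $1/t$. Then $I+A_1\succeq\gamma I$ and $(A_1)_{ii}=-(A_2)_{ii}\in[-1,0]$. Hence
\[
 H(T)\le-\log\det(I+A_1)_T\le\tr(A_2)_T+\|(A_1)_T\|_F^2/(2\gamma).
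\]
Since $\sum_i(A_1)_{ii}^2\le\tr A_2$, the mean is at most $CC_0(t\tr A_2+t^2\|A_1\|_F^2)$. Now use \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(a)]
The upper bound follows from \eqref{eq:upper}, Lemma~\ref{lem:mean}, \eqref{eq:J} and Markov's inequality.

For the lower bound, fix $\eps<1/2$, put $t=\eps q$, and take $p_i$ from Section~\ref{sec:ci}. By \eqref{eq:psi} there is $\delta=\delta(\eps,m,\gamma)\in(0,1)$ such that, with $u=\delta t$, each site lies outside $\mathcal G=\{i:p_i\ge u\}$ with probability at most $\eps$. Monotonicity of $H$ and \eqref{eq:det} give
\[
 \bE[e^{-H(T(t))}\mid Y']\le\det(I+uA)_{\mathcal G}.
\]
Apply the monotonicity of the increments \eqref{eq:incr} to the correlation matrix $I+uA$. It gives
\[
 -\log\det(I+uA)_{\mathcal G}\ge J(u)-\sum_{i\notin\mathcal G}z_i,\qquad
 z_i=\log\bigl((I+uA)^{-1}\bigr)_{ii}\ge0.
\]
Because $\tr A=0$ and $u\alpha_k\ge-1/2$,
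\[
 \sum_iz_i\le\tr\bigl((I+uA)^{-1}-I\bigr)=\sum_k\frac{(u\alpha_k)^2}{1+u\alpha_k}\le4J(u).
\]
Thus $\sum_{i\notin\mathcal G}z_i\le J(u)/2$ with probability at least $1-8\eps$. Markov's inequality given $Y'$, together with \eqref{eq:lower}, yields
\[
 \bP\bigl(2\TC_N<J(u)/4\bigr)\le9\eps+e^{-J(u)/4}.
\]
By \eqref{eq:J}, $J(u)\ge c_\eps M_N\to\infty$.
\end{proof}

\subsection{Concentration under independent sampling}

\begin{lemma}[Comparison with the expected determinant]\label{lem:entropy}
Let $T$ contain the sites independently with probabilities $p_i\le1/2$, and put $\mathcal E=\sum_ip_i\bE(\partial_iH(T))^2$. Then
\[
 \Var H(T)\le\mathcal E,\qquad 0\le\bE H(T)-J(D)\le\mathcal E.
\]
\end{lemma}

\begin{proof}
The variance bound is the Efron--Stein inequality. The lower bound on the mean is Jensen's inequality applied to \eqref{eq:det}.

For the upper bound, let $s>0$, $u_i=e^{-sH(T\setminus\{i\})}$ and $x_i=s\,\partial_iH(T)$. Under a product measure, entropy is at most the expected sum of the one-coordinate entropies, and $\Ent X\le\bE[X\log(X/u)-X+u]$ for every constant $u>0$ \citep[Chapter 4]{blm}. Taking $u=u_i$ in coordinate $i$ gives
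\[
 \Ent(e^{-sH})\le\sum_ip_i\bE\bigl[u_i(1-(1+x_i)e^{-x_i})\bigr]
 \le\tfrac12\sum_ip_i\bE[u_ix_i^2].
\]
As a function of $T$, $u_i$ is decreasing and $x_i^2$ is increasing. Harris's inequality gives $\bE[u_ix_i^2]\le\bE u_i\,\bE x_i^2$, and $\bE u_i\le2\bE e^{-sH}$. So $\Lambda(s)=\log\bE e^{-sH}$ satisfies $s\Lambda'-\Lambda\le s^2\mathcal E$, that is, $(\Lambda/s)'\le\mathcal E$. Integrating over $(0,1]$ gives $\Lambda(1)+\bE H\le\mathcal E$. Finally, $\Lambda(1)=-J(D)$.
\end{proof}

\subsection{Exact asymptotics for long-memory costs}

Assume the hypotheses of Theorem~\ref{thm:three}(b). Let $t$ be a fixed positive multiple of $q$. Then $t\to0$, and $\liminf J(t)>0$ by \eqref{eq:J}. Let $D=\operatorname{diag}(p_i)$ be as in Section~\ref{sec:ci}. We compare $H(T(t))$ with $J(D)$, and then $J(D)$ with $J(t)$.

\emph{Step 1: short-range terms are negligible.}
Cut $[N]$ into intervals of fixed length $n$ and a remainder. Fischer's determinant inequality for $I+tA$ gives $J(t)\ge\lfloor N/n\rfloor\tr g(tA_{[n]})$. Hence $\liminf J(t)/(Nt^2)\ge\sum_{h=1}^{n-1}(1-h/n)\kappa(h)^2$. Since $\kappa\notin\ell^2$ and $n$ is arbitrary,
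\begin{equation}\label{eq:negl}
 Nt^2=o(J(t)).
\end{equation}

\emph{Step 2: conditional concentration.}
Fix $\eps>0$ and choose $b\ge1$ with $(2\pi)^{-1}\int(\phi-b)_+\le\eps$. Write $R=R'+R''$, where $R'$ and $R''$ are the Toeplitz matrices with symbols $\min(\phi,b)$ and $(\phi-b)_+$. Then $\gamma I\preceq R'\preceq bI$. Decompose $Z=Z'+Z''$ into independent Gaussian vectors with these covariances. For $i\notin S$, conditioning on $Z''$ as well gives
\[
 \Var(Z_i\mid Z_S)\ge\Var(Z_i'\mid Z_S')\ge1-\eps-\gamma^{-1}\sum_{j\in S}(R'_{ij})^2.
\]
For $v\in[\gamma,1]$ we have $-\log v\le(1-v)/\gamma$. Together with $\partial_iH\le\log(1/\gamma)$, this gives
\begin{equation}\label{eq:square}
 (\partial_iH(S))^2\le C\eps\,\partial_iH(S)+C\sum_{j\in S}(R'_{ij})^2 .
\end{equation}
Let $\bE_{sp}$ denote independent sampling with probabilities $sp_i$. For large $N$ it is defined for $0\le s\le2$. The derivative of $\bE_{sp}H$ in $s$ is $\sum_ip_i\bE_{sp}\partial_iH$, which increases with $s$. By Lemma~\ref{lem:mean},
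\[
 \sum_ip_i\bE_p\partial_iH\le\bE_{2p}H\le CJ(t).
\]
Since $\sum_j(R'_{ij})^2\le b^2$, \eqref{eq:square} yields $\mathcal E\le C\eps J(t)+Cb^2Nt^2$. By \eqref{eq:negl}, $\mathcal E=o(J(t))$ uniformly in $Y'$. As $J(t)$ is bounded below, Lemma~\ref{lem:entropy} gives
\begin{equation}\label{eq:HJ}
 H(T(t))=J(D)+o_{\bP}(J(t)).
\end{equation}

\emph{Step 3: a monotone substitute for $J$.}
For diagonal $X\succeq0$ define
\[
 \Psi(X)=\tr g(R^{1/2}XR^{1/2})=\tr X-\log\det(I+XR).
\]
On $[0,\infty)$ the function $g$ increases and $g(x)/x^2$ decreases. So $\Psi$ is increasing in $X$, and
\begin{equation}\label{eq:scale}
 \Psi(X)\le\Psi(sX)\le s^2\Psi(X)\qquad(s\ge1).
\end{equation}
For $X=D(I-D)^{-1}$ we have $I+DA=(I-D)(I+XR)$, whence $J(D)=\Psi(X)-\tr g(X)$. Thus
\begin{equation}\label{eq:JPsi}
 J(D)=(1+O(t))\Psi(D)+O(Nt^2).
\end{equation}
The same holds with $tI$ in place of $D$. Writing $\Psi_t=\Psi(tI)$, we get $J(t)\sim\Psi_t$.

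\emph{Step 4: averaging over the scores.}
Put $\Delta=D-tI$ and, for $u\ge t$, $G_u=R(I+uR)^{-1}$. The factorization $I+uR+\Delta R=(I+\Delta G_u)(I+uR)$ gives
\begin{equation}\label{eq:expand}
 \Psi(uI+\Delta)=\Psi_u+\tr\bigl(\Delta(R-G_u)\bigr)+\tr g(G_u^{1/2}\Delta G_u^{1/2}).
\end{equation}
Both $G_u$ and $R-G_u$ lie between $0$ and $R$, so their entries are at most one in absolute value. If $x_k$ are the eigenvalues of $tR$, then by \eqref{eq:g},
\begin{equation}\label{eq:G}
 t^2\|G_u\|_F^2\le\sum_k\frac{x_k^2}{1+x_k}=t\tr(R-G_t)\le2\Psi_t.
\end{equation}

First take $u=(1+\delta)t$ with $\delta>0$ fixed. Since $\Delta\succeq-tI$ and $G_u\preceq I/u$, we have $G_u^{1/2}\Delta G_u^{1/2}\succeq-(1+\delta)^{-1}I$. By \eqref{eq:g}, the last term of \eqref{eq:expand} is at most $C_\delta\sum_{i,j}(G_u)_{ij}^2\Delta_{ii}\Delta_{jj}$. Let $r_L=\sup_{h>L}|r(h)|$. By \eqref{eq:cov} and \eqref{eq:G}, the mean of this bound is at most
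\[
 C_\delta t^2\sum_{i,j}(G_u)_{ij}^2|r(i-j)|\le C_\delta(r_L\Psi_t+LNt^2).
\]
This is $o(\Psi_t)$, by \eqref{eq:negl} and since $L$ is arbitrary. The linear term in \eqref{eq:expand} has mean zero, and $D\preceq uI+\Delta$. Hence $\bE\Psi(D)\le((1+\delta)^2+o(1))\Psi_t$. As $\delta$ is arbitrary,
\begin{equation}\label{eq:EPsi}
 \bE\Psi(D)\le(1+o(1))\Psi_t.
\end{equation}

Next take $u=t$. The linear term is $\ell=\sum_i\eta_i\Delta_{ii}$, where $\eta_i=(R-G_t)_{ii}\in[0,1]$. Again by \eqref{eq:cov} and \eqref{eq:G},
\[
 \bE\ell^2\le Ct^2\sum_{i,j}\eta_i\eta_j|r(i-j)|\le C(r_L\Psi_t^2+Lt\Psi_t),
\]
so $\bE\ell^2=o(\Psi_t^2)$. The variable $\Psi(D)-\Psi_t-\ell$ is nonnegative by \eqref{eq:expand}, and has mean $o(\Psi_t)$ by \eqref{eq:EPsi}. Therefore $\Psi(D)/\Psi_t\to1$ in $L^1$. With \eqref{eq:negl}, \eqref{eq:HJ} and \eqref{eq:JPsi}, this shows that $H(T(t))/\Psi_t\to1$ in probability.

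\emph{Step 5: exact selection.}
By the Riemann--Lebesgue lemma $\kappa(h)\to0$, so $a=o(N)$ and $K=N\tau_N/a\to\infty$. Thus \eqref{eq:sandwich} applies. Take $t=(1\pm\eps)q$, use \eqref{eq:scale}, and let $\eps\to0$. We obtain $2\TC_N/\Psi_q\to1$ in probability. Since $\Psi_q\sim J(q)=2M_N$, the proof is complete. \qed

\end{document}
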